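\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{An exponential trade-off between the size of a linear program
and the sensitivity of its optimal value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case derivative of the optimal value measures how a linear program reacts to errors in its coefficients. It depends on how the model is written. Every model with nonnegative variables and positive costs has a formulation, possibly of exponential size, that amplifies relative errors by a factor of at most~$3$. We ask whether a small formulation can always be replaced by one that is both small and insensitive.

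We prove that it cannot. For the linear relaxation of the three-index assignment problem of order $n$, every formulation has size or sensitivity $2^{n^{\Omega(1)}}$. The result is unconditional and allows arbitrary auxiliary variables and real coefficients. It is also nearly tight. For costs in $[1,W]$, the textbook formulation has sensitivity $O(W)$, while every formulation of size $r$ has sensitivity at least $W^{1-o(1)}/r^5$, for $W$ up to $2^{n^{\Omega(1)}}$. Under finite perturbations, an exponential trade-off holds even for approximate formulations. In contrast, the two-index assignment problem has a formulation of size $O(n^2)$ and sensitivity $O(n)$ for all positive costs.
\end{abstract}

\section{Introduction}

When a linear programming (LP) problem reacts strongly to small errors in its data, the usual advice is to rewrite it~\cite{Klo2014}. This often works. Ord\'o\~nez and Freund~\cite{OrdFre2003} found that $71\%$ of the Netlib problems have an infinite Renegar condition number, and that only $19\%$ do after preprocessing.

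Hlad\'{\i}k~\cite{Hla2023} proposed to measure sensitivity by the derivative $d_w$ of the worst-case optimal value as the data are inflated to intervals. For relative perturbations, $d_w$ divided by the optimal value is a componentwise condition number. He observed that this ratio equals one if the costs are nonnegative and nothing else is perturbed. Any larger value is thus caused by the constraints, and the modeller is free to describe the feasible set by other constraints. Is high sensitivity always a defect of the description?

This paper shows that removing it may cost exponential size. Consider the relaxation of the axial three-index assignment problem, with the feasible set
\begin{align}\label{eqPn}
P_n=\Big\{u\in\R^{n\times n\times n};\ u\ge0,\
\sum_{j,l}u_{ijl}=\sum_{j,l}u_{jil}=\sum_{j,l}u_{jli}=1\ \ \forall i\Big\}.
\end{align}
Let the costs range over $[1,W]$, where $W\le 2^{n^{1/265}}$. We prove that every LP formulation of this problem satisfies
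$$
(\text{size})^5\cdot(\text{sensitivity})\ \ge\ W^{1-o(1)}.
$$
Description \eqref{eqPn}, with two redundant equations deleted, has sensitivity at most $10W+1$. Another, very large, description has sensitivity at most~$3$.

The closest earlier results are of three kinds. First, particular LP families are known to behave badly~\cite{BonVav2026,GraNan2026}. Bondar and Vavasis~\cite{BonVav2026} prove that the Ben-Tal--Nemirovski approximation of the disk has exponential circuit imbalance, and they conjecture that other approximations are ill-conditioned too. Such matrix measures do not bound $d_w$ from below, since a covering problem has sensitivity at most $3$ whatever its matrix is. Second, the theory of extended formulations gives lower bounds for all formulations at once~\cite{Yan1991,ChaLee2016,KotMek2017}. These are bounds on size alone, whereas \eqref{eqPn} is already small and has $0/1$ data. Third, large coefficients are known to add power to certain proof systems~\cite{RezMei2020,GooHol2022}. We know of no earlier superpolynomial trade-off between the size of an arbitrary formulation and the sensitivity of its optimal value.

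Our proof borrows several ideas. Planting a small instance at a random position and applying a pseudo-expectation is due to Chan et al.~\cite{ChaLee2016}. Decomposition into pieces with decaying Fourier coefficients is due to Kothari et al.~\cite{KotMek2017}. The instance that we plant is an integer version of Chaum's dining cryptographers protocol~\cite{Cha1988}. We embed it by ring gadgets as in~\cite{GarJoh1979}; compare the universality theorem of De Loera and Onn~\cite{DeLOnn2006}. The main new difficulty is that a derivative gives information only on an optimal face. Elsewhere, the auxiliary variables may be arbitrarily large.

As in~\cite{Hla2023}, we work with LP problems
\begin{align}\label{eqLP}
f(A,b,c)=\min\ c^Tx\st Ax=b,\ x\ge0.
\end{align}
We write $[n]=\{1,\dots,n\}$, and $e$ is the all-ones vector. Absolute values, signs and positive parts $(\cdot)_+$ are taken entrywise, with $\sgn(0)=1$. The indicator of a set $C$ is $\one_C$, and that of a condition is $\one[\,\cdot\,]$.

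\paragraph{The worst-case derivative.}
An \emph{$\alpha$-realization} of \eqref{eqLP} is a triple $(A',b',c')$ with
$$
|A'-A|\le\alpha|A|,\quad |b'-b|\le\alpha|b|,\quad |c'-c|\le\alpha|c|.
$$
Let $\overline f_\alpha$ be the supremum of the optimal values of all $\alpha$-realizations, where an infeasible problem has value $+\infty$. Then
$$
d_w=\lim_{\alpha\to0^+}\frac{\overline f_\alpha-f(A,b,c)}{\alpha}.
$$
If $f(A,b,c)$ is finite, the limit exists in $[0,\infty]$ because $\overline f_\alpha$ is semialgebraic in~$\alpha$. Call the problem \emph{regular} if $A$ has full row rank, some feasible point is positive, and the dual is strictly feasible. For regular problems, \cite[Prop.~2]{Hla2023} gives
\begin{align}\label{eqHladik}
d_w\le\max\ \big\{|y|^T(|A|x+|b|)+|c|^Tx\big\},
\end{align}
with the maximum taken over primal optimal $x$ and dual optimal~$y$. Our lower bounds do not assume regularity.

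\paragraph{Formulations.}
Let $P\subseteq\R^p_{\ge0}$ be a nonempty polyhedron with $0\notin P$, and put $\varphi(c)=\min_{u\in P}c^Tu$. For $c\in\R^p$, let $\hat c=(c,0)$ denote $c$ padded with zeros. A \emph{formulation} of $P$ is a real system $(A,b)$ with at least $p$ columns such that
$$
f(A,b,\hat c)=\varphi(c)\quad\mbox{for all }c\ge0.
$$
This includes every extended formulation of $P$ of the form~\eqref{eqLP}. The \emph{size} $r$ is the number of rows plus the number of columns of~$A$. The \emph{sensitivity} is
$$
\kappa(W)=\sup_{c\in[1,W]^p}\frac{d_w(A,b,\hat c)}{\varphi(c)},
\qquad \kappa(\infty)=\sup_{W\ge1}\kappa(W).
$$
Scaling the costs by $1+\alpha$ shows that $\kappa(W)\ge1$. A formulation may depend on~$W$, and it need not be efficiently constructible. It must not depend on $c$, since otherwise it could be built around a known optimal solution.

\paragraph{Structure of the paper.}
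Section~\ref{sUpper} gives three ways to reduce sensitivity by reformulation. Section~\ref{sLower} proves the lower bounds, Theorem~\ref{thmMain} for the derivative and Theorem~\ref{thmFinite} for finite perturbations. Section~\ref{sEx} compares the two-index and three-index assignment problems and shows that Theorem~\ref{thmMain} is nearly tight.

\section{What reformulation can achieve}\label{sUpper}

If size is of no concern, sensitivity can always be removed.

\begin{proposition}\label{propCover}
Every $P$ has a formulation with $\kappa(\infty)\le3$.
\end{proposition}

\begin{proof}
We can write $P+\R^p_{\ge0}=\{u\ge0;\ Hu\ge e\}$ with $H\ge0$; see~\cite{Ful1971}. Add slack variables. If $u$ is optimal, then $\frac{1+\alpha}{1-\alpha}u$ is feasible, with suitable slacks, in every $\alpha$-realization. Hence $\overline f_\alpha\le\frac{(1+\alpha)^2}{1-\alpha}\varphi(c)$.
\end{proof}

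If the costs have similar magnitudes, row operations are enough. The proof uses the classical device of a maximum volume basis~\cite{Knu1985}.

\begin{proposition}\label{propRow}
Let $(A,b)$ be a formulation of size $r$ and of full row rank, whose feasible set is bounded and contains a positive vector. For every $W\ge1$ there is a basis $B$ such that $(A_B^{-1}A,A_B^{-1}b)$ has $\kappa(W)\le r^2W^2+1$.
\end{proposition}

\begin{proof}
Let $Q$ be the set of feasible $x$ with $\hat e^Tx\le2W\varphi(e)$. It contains a positive vector, and it contains all optimal solutions for all $c\in[1,W]^p$. Put $\bar x_j=\max_{x\in Q}x_j>0$, and choose $B$ maximizing $|\det A_B|\prod_{j\in B}\bar x_j$. Let $A'=A_B^{-1}A$ and $b'=A_B^{-1}b$, with rows indexed by~$B$. By Cramer's rule, $|A'_{ij}|\bar x_j\le\bar x_i$.

Fix $c\in[1,W]^p$, and let $y$ be dual optimal for the new system, with reduced costs $\tilde c=\hat c-A'^Ty\ge0$. On $Q$ we have $\tilde c^Tx\le\hat c^Tx\le\Gamma:=2W^2\varphi(c)$. Thus $\hat c_i\bar x_i$ and $\tilde c_i\bar x_i$ lie in $[0,\Gamma]$. As $y_i=\hat c_i-\tilde c_i$ for $i\in B$, we get $|y_i|\bar x_i\le\Gamma$. The matrix $A'$ has at most $r^2/4$ entries, so every optimal $x$ satisfies
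$$
|y|^T(|A'|x+|b'|)\le2|y|^T|A'|x\le r^2\Gamma/2=r^2W^2\varphi(c).
$$
Boundedness of the feasible set makes the dual strictly feasible, and \eqref{eqHladik} applies.
\end{proof}

For totally unimodular problems, the dependence on $W$ can be eliminated at little cost in size.

\begin{proposition}\label{propTU}
Let $P=\{u\ge0;\ Hu=g\}$, with $H$ totally unimodular and $g$ integral. Let $\theta$ be the maximum of $e^T(|H|u+|g|)$ over the vertices of~$P$. Then
\begin{align}\label{eqTU}
Hu-tg=w^+-w^-,\quad e^T(w^++w^-)+1\le t,\quad u,w^+,w^-,t\ge0,
\end{align}
with one slack variable added, is a formulation of $P$ with $\kappa(\infty)\le\theta+3$.
\end{proposition}

\begin{proof}
Each $u\in P$ is feasible with $t=1$ and $w^\pm=0$. Conversely, let $u$ be part of a solution of~\eqref{eqTU}. By Farkas' lemma, $u$ dominates a point of $P$ if $(H^Ty)_+^Tu\ge g^Ty$ for all~$y$. Both sides are linear on each cone obtained by prescribing the weak signs of $y$ and $H^Ty$. By total unimodularity, these cones are generated by vectors with entries in $\{0,\pm1\}$. For such a vector, either $g^Ty\le0$, or $g^Ty\ge1$ and
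$$
(H^Ty)_+^Tu\ge y^THu\ge t\,g^Ty-(t-1)\ge g^Ty.
$$
So \eqref{eqTU} is a formulation.

Now take an optimal vertex $u^*$ and an $\alpha$-realization, and put $u=tu^*$. The perturbed equations can be satisfied with $e^T(w^++w^-)\le\alpha t\theta/(1-\alpha)$. The perturbed inequality then holds provided that
$$
(1+\alpha)\Big(\frac{\alpha t\theta}{1-\alpha}+1\Big)\le(1-\alpha)t,
$$
which is true for some $t=1+(\theta+2)\alpha+O(\alpha^2)$. The cost is at most $(1+\alpha)t\varphi(c)$.
\end{proof}

\section{What reformulation cannot achieve}\label{sLower}

In this section, $P=P_n$ and $p=n^3$. We fix a sufficiently large integer $k$, assume $n\ge k^{265}$, and put
$$
N=2k+2,\quad q=k^4,\quad h=k^{52},\quad M=k^k,\quad W=k^{k+7},\quad \eta=6\cdot2^k/M.
$$

The plan is as follows. We build equations which imply that one of $N$ players holds a unit, although a look at a few variables can hardly tell the remaining players apart. We plant many copies of these equations in~$P_n$. For any small formulation, one copy then carries a signed measure that behaves like a distribution of solutions in which nobody holds the unit. Averaging feasible points against it gives an almost feasible point of almost zero cost, while the optimal value is~$1$. This forces a large derivative.

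\subsection{Equations that hide a unit}

\begin{lemma}\label{lmmHide}
There are a system of at most $q$ linear equations in $z_1,\dots,z_q$, pairwise disjoint sets $O_1,\dots,O_N\subseteq[q]$, and probability distributions $\mu_1,\dots,\mu_N$ on $\{0,1\}^q$ with supports $Z_1,\dots,Z_N$, such that:
\begin{enumerate}[(1)]
\item Each equation reads $\beta_1+\beta_2+\beta_3=\beta_4+2\beta_5$, where each $\beta_i$ is a variable or one of the constants $0,1$.
\item The equation $z_1+\dots+z_N=1$ is a linear combination of these equations, with multipliers of absolute value at most $8N^2M$.
\item Every $z\in Z_v$ solves the system, and has $z_v=1$ and $z_{v'}=0$ for $v'\in[N]\setminus\{v\}$.
\item The marginals of $\mu_v$ and $\mu_{v'}$ on the variables outside $O_v\cup O_{v'}$ have total variation distance at most $1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce numbers $t_{vv'}$ for $1\le v<v'\le N$. Player $v$ starts from $R_{v,0}=2NM+z_v$ and forms running totals $R_{v,1},\dots,R_{v,N}$ by
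$$
R_{v,i}+t_{iv}=R_{v,i-1}\ \ (i<v),\qquad
R_{v,v-1}+0=R_{v,v},\qquad
R_{v,i-1}+t_{vi}=R_{v,i}\ \ (i>v).
$$
The results are summed by the relations $R_{0,v-1}+R_{v,N}=R_{0,v}$, $v\in[N]$, where $R_{0,0}=0$ and $R_{0,N}=2N^2M+1$. If we add all these relations with suitable signs, the $t_{vv'}$ and the intermediate totals cancel, and $z_1+\dots+z_N=1$ remains.

Write all numbers with $\ell$ binary digits, where $4N^2M<2^\ell\le8N^2M$. The last digit of $R_{v,0}$ is $z_v$. Its other digits, and the digits of $0$, $R_{0,0}$ and $R_{0,N}$, are constants. All remaining digits are variables. Replace each relation $U+U'=U''$ by the digit equations
$$
U_i+U'_i+\gamma_i=U''_i+2\gamma_{i+1},\qquad i=0,\dots,\ell-1,
$$
with its own carry variables $\gamma_i$ and with $\gamma_0=\gamma_\ell=0$. Their sum with multipliers $2^i$ is the original relation. This proves (1) and~(2). There are $O(N^2\ell)=O(k^3\log k)$ variables and equations. We pad with unused variables, always set to zero, to have exactly $q$ variables.

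To sample from $\mu_v$, set $z_v=1$ and $z_{v'}=0$ for the other players, and choose the numbers $t$ independently and uniformly from $\{0,\dots,M-1\}$. This determines all totals, which lie in $[0,3N^2M]$, and all carries. So (3) holds.

Let $O_v$ consist of $z_v$, the digits of $t_{vi}$ for $i>v$, and the digits and carries of the running totals of player~$v$. Let $v<v'$. Moving the unit from $v$ to $v'$ and increasing $t_{vv'}$ by one preserves $R_{v,N}$ and $R_{v',N}$. Hence it changes no variable outside $O_v\cup O_{v'}$. This couples $\mu_v$ with $\mu_{v'}$ except when $t_{vv'}=M-1$, which proves~(4).
\end{proof}

\subsection{Planting the equations}

Give each variable $h$ copies, and let $\Omega=\{0,1\}^{[q]\times[h]}$. A \emph{selection} $S\in[h]^q$ picks one copy of each variable. We identify it with the set $\{(i,S_i);\ i\in[q]\}$, and write $a_S\in\{0,1\}^q$ for the restriction of $a\in\Omega$ to this set. Put
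$$
\Omega_S=\Big\{a\in\Omega;\ a_S\in\bigcup_{v'}Z_{v'}\Big\},\qquad
\Omega_{S,v}=\Big\{a\in\Omega;\ a_S\in\bigcup_{v'\ne v}Z_{v'}\Big\}.
$$

\begin{lemma}\label{lmmPlant}
There are points $u(a)\in P_n$, $a\in\Omega$, with the following property. For every selection $S$ there are a vector $c_S\in[0,W-2]^p$ and distinct coordinates $j(S,1),\dots,j(S,N)$, at which $c_S$ equals~$1$, such that:
\begin{enumerate}[(1)]
\item If $a_S\in Z_v$, then $u(a)$ equals $1$ at $j(S,v)$ and vanishes on the rest of the support of~$c_S$.
\item $\varphi(c_S)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The copied system.}
Take each equation of Lemma~\ref{lmmHide} and each way of replacing its variables by copies. Introduce two new variables $w^+,w^-$ and write
\begin{align}\label{eqCopy}
\beta_1+\beta_2+\beta_3+(1-\beta_4)+2(1-\beta_5)+3w^-+3(1-w^+)=6.
\end{align}
This says that the residual of the copied equation is $3w^+-3w^-$. Every $a\in\Omega$ extends uniquely to a solution with values in $[0,1]$ and with $w^+w^-=0$ in each equation.

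A \emph{literal} is an expression $\xi$ or $1-\xi$, where $\xi$ is a variable. After moving constants to the right, \eqref{eqCopy} reads $L_1+\dots+L_m=g$. Here the $L_i$ are literals, repetitions are allowed, and $m,g$ are integers with $0\le g\le m\le12$.

\emph{The triples.}
The coordinates of $P_n$ are triples of elements, one from each of three classes. We declare some triples \emph{allowed}.

For a variable $\xi$ with $o\ge1$ occurrences, take a cycle of length $2o$ on new elements that alternate between classes 2 and~3. (For $o=1$, it consists of two parallel edges.) Each edge, together with its own new element of class~1, called its \emph{tip}, is an allowed \emph{ring triple}. Label these triples alternately by $\xi$ and $1-\xi$. To each occurrence $L$ of the variable assign one triple labelled $1-L$ and one labelled $L$, using every triple once. Their tips are the \emph{front} and the \emph{back} tip of that occurrence, respectively.

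For an equation $L_1+\dots+L_m=g$, add $m$ pairs of new elements, each pair having one element of class~2 and one of class~3. Each of the first $g$ pairs forms an allowed triple with each of the $m$ front tips of the equation. Each of the other $m-g$ pairs does so with each of the $m$ back tips.

The number of elements in each class is now twice the total number of occurrences, which is at most $24qh^5\le n$. Fill the classes up to $n$ by disjoint allowed triples. All other triples are \emph{forbidden}.

\emph{The points and the costs.}
Given $a$, extend it as above and give each ring triple the value of its label. An allowed triple joining a pair to the front tip of $L$ gets $L/g$. One joining a pair to the back tip of $L$ gets $(1-L)/(m-g)$. The filling triples get $1$, and forbidden triples get~$0$. The values at every element sum to one, so this defines $u(a)\in P_n$. (If $g=0$ or $g=m$, the missing triples are not needed, since then all $L_i$ are $0$ or all are~$1$.)

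For each variable $\xi$, fix a ring triple labelled $\xi$ as its \emph{representative}. Let $j(S,v)$ be the representative of the selected copy of $z_v$, and give it cost~$1$. Give cost $W-2$ to all forbidden triples. Give the same cost to the representatives of $w^\pm$ in the at most $q$ equations that use only selected copies. All other costs are zero. Then (1) holds, and hence $\varphi(c_S)\le1$.

\emph{The optimal value.}
Let $u\in P_n$. Let $\zeta$ be its mass on forbidden triples, and $\omega\ge\zeta$ its mass on all triples of cost $W-2$. Assign to each variable the value of its representative. Two consecutive ring triples sum to one minus the forbidden mass at their common element. Along a cycle, these deficits total at most $2\zeta$. So each ring triple is within $2\zeta$ of its label.

Count the mass of the allowed triples joining the front tips of an equation to its pairs, once at the tips and once at the pairs. Each count has a deficit in $[0,\zeta]$, so
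$$
|L_1+\dots+L_m-g|\le12\cdot2\zeta+\zeta=25\zeta.
$$
Thus the selected copies satisfy each equation of Lemma~\ref{lmmHide} up to an error of $25\zeta+3w^++3w^-\le25\omega$. By Lemma~\ref{lmmHide}(2),
$$
\sum_{v}u_{j(S,v)}\ge1-200qN^2M\omega\ge1-(W-2)\omega,
$$
which means that $c_S^Tu\ge1$.
\end{proof}

\subsection{A signed measure}

Let $\mathcal F$ be a family of real functions on~$\Omega$. A \emph{box} is a set
$$
\{a\in\Omega;\ F(a)\in I,\ F'(a)\in I'\},
$$
where $F,F'\in\mathcal F$ and $I,I'\subseteq\R$ are arbitrary intervals. The next lemma assumes nothing about the magnitudes of the functions.

\begin{lemma}\label{lmmMeasure}
If $|\mathcal F|\le M$, then there are a selection $S$ and a signed measure $\nu$ on $\Omega$, with $\nu(\Omega)=1$ and $\sum_a|\nu(\{a\})|\le M^8$, such that:
\begin{enumerate}[(1)]
\item $\nu(X)\ge-\eta$ for every box $X$.
\item $\nu(X)\le\eta$ for every box $X$ that is disjoint from $\Omega_{S,v}$ for some~$v$.
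\end{enumerate}
\end{lemma}

\begin{proof}
Probabilities, expectations and norms refer to the uniform distribution unless another one is indicated. Write $\psi_T(z)=(-1)^{\sum_{i\in T}z_i}$ for the Fourier characters of a cube.

\emph{Step 1: the measure.}
Say that player $v$ \emph{avoids} $T\subseteq[q]$ if $O_v\cap T=\emptyset$. If $|T|\le2k$, at least two players avoid $T$; fix one of them, $v(T)$. Define
$$
\lambda=\sum_{|T|\le2k}\big(\E_{\mu_{v(T)}}\psi_T\big)\psi_T,\qquad
\Lambda(G)=\E_z[\lambda(z)G(z)].
$$
Then $|\lambda|\le q^{2k}=M^8$, $\Lambda(1)=1$, and $|\Lambda(\psi_T)|\le1$ for all~$T$. By Lemma~\ref{lmmHide}(4),
\begin{align}\label{eqLocal}
|\Lambda(\psi_T)-\E_{\mu_v}\psi_T|\le2/M\quad\mbox{if $|T|\le2k$ and $v$ avoids $T$.}
\end{align}
For a selection $S$, to be chosen in Step~3, put $\nu(X)=\E_a[\one_X(a)\lambda(a_S)]$. This measure has the required total mass and total variation.

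\emph{Step 2: reduction to few boxes.}
Let $\Theta$ be a power of two with $M^9\le\Theta<2M^9$. For each $F\in\mathcal F$, sort $\Omega$ by the value of $F$ and cut the list into $\Theta$ equal blocks. A \emph{grid box} is an intersection of two sets, each of which is a (possibly empty) union of consecutive blocks of one list. There are at most $(M\Theta^2)^2\le16M^{38}$ grid boxes. Every box $X$ contains a grid box $X'$ with $\Pr(X\setminus X')\le4/\Theta$. Hence, for every~$S$,
\begin{align}\label{eqGrid}
|\nu(X)-\nu(X')|\le4/M.
\end{align}

\emph{Step 3: the selection.}
Let $G$ be the indicator of a grid box. For a partial assignment $\rho$ of the coordinates of $\Omega$, let $G_\rho$ be the restriction of $G$, and let $\pi=\E G_\rho$. Call $\rho$ \emph{light} if $\pi<M^{-9}$. If $\rho$ is not light, call a nonempty set $T$ of unassigned coordinates \emph{large for} $\rho$ if
$$
|\widehat{G_\rho}(T)|>k^{-5|T|}\pi.
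$$
A light assignment has no large sets.

We use the hypercontractive inequality $\|F\|_t\le(t-1)^{j/2}\|F\|_2$, valid for $t\ge2$ and all functions $F$ of degree at most $j$ on a cube \cite[Thm.~9.21]{ODo2014}. Apply it to the homogeneous part $F$ of degree $j$ of $G_\rho$, with $t=k^2$. By H\"older's inequality,
$$
\|F\|_2^2=\E[G_\rho F]\le\pi^{1-1/t}\|F\|_t\le\pi^{1-1/t}k^j\|F\|_2.
$$
If $\rho$ is not light, then $\pi^{-1/t}\le k^{9/k}\le2$, so $\|F\|_2^2\le4\pi^2k^{2j}$. By Parseval's identity, at most $4k^{12j}$ sets of size $j$ are large for~$\rho$.

A \emph{chain} starts at the empty assignment, and repeatedly assigns values to a set that is large for the current assignment. Its \emph{length} is the total number of assigned coordinates. For a chain of length $j$, there are at most $2^j$ choices of the sizes of the sets and $2^j$ choices of the values. Given these, there are at most $(4k^{12})^j$ choices of the sets. So there are at most $(16k^{12})^j\le k^{13j}$ such chains.

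A uniformly random selection contains $j$ given coordinates with probability at most $h^{-j}=k^{-52j}$. The probability that it contains all coordinates of some chain of length at least $k$, for some grid box, is therefore at most
$$
16M^{38}\sum_{j\ge k}k^{-39j}\le32/M<1.
$$
Fix a selection $S$ for which this does not happen.

\emph{Step 4: the measure of a grid box.}
Let $G=\one_{X'}$ and $\bar G(z)=\E[G(a)\mid a_S=z]$, so that $\nu(X')=\Lambda(\bar G)$. Build a decision tree as follows. As long as the current assignment has a large set contained in $S$, branch on all values of one such set. By the choice of $S$, each leaf fixes fewer than $k$ coordinates. The leaves thus partition $\{0,1\}^q$ into at most $2^k$ subcubes $C$, and $\nu(X')=\sum_C\Lambda(\one_C\bar G)$. The light leaves together contribute at most $M^8M^{-9}=1/M$ in absolute value.

Let $C$ be a leaf that is not light, with mean $\pi$ and fixed coordinates $J\subseteq[q]$. On $C$,
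$$
\bar G=\pi+\sum_{\emptyset\ne T\subseteq[q]\setminus J}g_T\psi_T,\qquad |g_T|\le k^{-5|T|}\pi.
$$
There are at most $k^{4j}$ sets $T$ of size~$j$. Therefore
\begin{align}\label{eqDecay}
\sum_{T\neq\emptyset}|g_T|\le\pi/2,\qquad\sum_{|T|>k}|g_T|\le\pi/M.
\end{align}
In particular, $\bar G>0$ everywhere on~$C$.

Let $v$ be any player avoiding~$J$. The function $\one_C\psi_T$ is a combination of characters of subsets of $J\cup T$, and the absolute values of its coefficients sum to one. So $|\Lambda(\one_C\psi_T)|\le1$ for all $T$, and \eqref{eqLocal} gives $|\Lambda(\one_C)-\mu_v(C)|\le2/M$. If $|T|\le k$, take a player $v'$ avoiding $J\cup T$. By \eqref{eqLocal} and Lemma~\ref{lmmHide}(4),
$$
|\Lambda(\one_C\psi_T)|\le\mu_{v'}(C)+2/M\le\mu_v(C)+3/M.
$$
Together with \eqref{eqDecay} and $\pi\le1$, these bounds yield
\begin{align}\label{eqLeaf}
|\Lambda(\one_C\bar G)-\pi\mu_v(C)|\le\tfrac12\pi\mu_v(C)+5/M.
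\end{align}
So the leaf contributes at least $-5/M$. Summing over the leaves and using \eqref{eqGrid}, we obtain $\nu(X)\ge-5(2^k+1)/M\ge-\eta$.

Suppose now that $X$ is disjoint from $\Omega_{S,v_0}$. Then so is~$X'$. Choose $v\ne v_0$ in~\eqref{eqLeaf}. The function $\bar G$ vanishes on $Z_v$ and is positive on $C$, so $\mu_v(C)=0$. The leaf now contributes at most $5/M$, and $\nu(X)\le\eta$ follows in the same way.
\end{proof}

\subsection{Cancellation in dual certificates}

The quantity $|y|^T(|A|x+|b|)$ from \eqref{eqHladik} is the total magnitude of the terms that cancel in $y^T(Ax-b)$. We show that a small system cannot keep it small.

\begin{lemma}\label{lmmCancel}
Let $(A,b)$ be a system of size $r$ with at least $p$ columns, and let $\Gamma\ge1$. For every selection $S$, let $y_S$ satisfy $A^Ty_S\le\hat c_S$ and $b^Ty_S\ge1$. Suppose that for all $\delta>0$ and $a\in\Omega$ there is $x\ge0$ such that, with $s=|A|x+|b|$,
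\begin{enumerate}[(i)]
\item $|Ax-b|\le\delta s$,
\item $x_j\le\delta$ for all $j\le p$ with $u_j(a)=0$,
\item $|y_S|^Ts\le\Gamma$ and $\hat c_S^Tx\le\Gamma$ for all $S$ with $a\in\Omega_S$.
\end{enumerate}
Then $3r^2\eta\Gamma\ge1$.
\end{lemma}

\begin{proof}
We may assume $r\le M$, since otherwise $r\eta\ge1$. Fix $\delta$, and regard the entries $x_j$ and $s_i$ as $r$ functions of~$a$. Let $S$ and $\nu$ be given by Lemma~\ref{lmmMeasure} for this family. Write $y=y_S$ and $c=\hat c_S$.

Suppose that $0\le F\le\sigma$ and that all sets $\{F>t\}$, $t\ge0$, are boxes. From the identity $\int F\,d\nu=\int_0^\sigma\nu(F>t)\,dt$ we get
\begin{align}\label{eqLayer}
\int F\,d\nu\ge-\eta\sigma,\qquad\mbox{and}\qquad
\Big|\int F\,d\nu\Big|\le\eta\sigma\ \mbox{ if $F=0$ on $\Omega_S$.}
\end{align}
We truncate each function at its maximum over~$\Omega_S$. Put
$$
\tau_j=\max_{\Omega_S}x_j,\qquad\sigma_i=\max_{\Omega_S}s_i,\qquad
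\xi_j=\int x_j\one[x_j\le\tau_j]\,d\nu.
$$
Then $|A_{ij}|\tau_j\le\sigma_i$ and $|b_i|\le\sigma_i$. Let $\tilde c=c-A^Ty\ge0$. On $\Omega_S$ we have $\tilde c^Tx\le c^Tx+|y|^Ts$, so (iii) gives
\begin{align}\label{eqScale}
|y_i|\sigma_i\le\Gamma,\qquad c_j\tau_j\le\Gamma,\qquad\tilde c_j\tau_j\le2\Gamma.
\end{align}
We bound the three terms on the right of
\begin{align}\label{eqThree}
1\le b^Ty=c^T\xi-\tilde c^T\xi-y^T(A\xi-b).
\end{align}

\emph{The cost of $\xi$ is small.}
Let $c_j>0$. By Lemma~\ref{lmmPlant}(1), $u_j$ vanishes on some $\Omega_{S,v}$. By (ii), the box $\{t<x_j\le\tau_j\}$ is disjoint from this set for all $t\ge\delta$. Hence $\xi_j\le\delta M^8+\eta\tau_j$, and
$$
c^T\xi\le r(\delta M^8W+\eta\Gamma).
$$

\emph{The vector $\xi$ is almost nonnegative.}
By \eqref{eqLayer}, $\xi_j\ge-\eta\tau_j$. So $-\tilde c^T\xi\le2r\eta\Gamma$.

\emph{The vector $\xi$ almost solves the equations.}
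Fix a row $i$, and put $\xi_{ij}=\int x_j\one[s_i\le\sigma_i]\,d\nu$. This truncation is common to the whole row, so (i) gives
$$
\Big|\sum_jA_{ij}\xi_{ij}-b_i\,\nu(s_i\le\sigma_i)\Big|\le\delta M^8\sigma_i.
$$
The number $|A_{ij}|(\xi_{ij}-\xi_j)$ is the difference of the integrals of
$$
|A_{ij}|x_j\one[s_i\le\sigma_i,\ x_j>\tau_j]\qquad\mbox{and}\qquad
|A_{ij}|x_j\one[s_i>\sigma_i,\ x_j\le\tau_j].
$$
Both functions take values in $[0,\sigma_i]$, vanish on $\Omega_S$, and have boxes as superlevel sets. By \eqref{eqLayer}, $|A_{ij}||\xi_{ij}-\xi_j|\le2\eta\sigma_i$. Likewise, $|b_i||\nu(s_i>\sigma_i)|\le\eta\sigma_i$. Since $\nu(\Omega)=1$ and $A$ has fewer than $r$ columns,
$$
|(A\xi-b)_i|\le(2r\eta+\delta M^8)\sigma_i.
$$
By \eqref{eqScale}, $|y^T(A\xi-b)|\le r\Gamma(2r\eta+\delta M^8)$.

Substituting into \eqref{eqThree}, we get $1\le(2r^2+3r)\eta\Gamma+\delta M^8r(W+\Gamma)$. This inequality no longer involves $S$, and it holds for every $\delta>0$. As $r\ge3$, the lemma follows.
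\end{proof}

\subsection{The lower bound on the derivative}

\begin{theorem}\label{thmMain}
Let $k$ be sufficiently large, $n\ge k^{265}$ and $W=k^{k+7}$. Every formulation of $P_n$ of size $r$ satisfies
$$
\kappa(W)\ge\frac{W}{3^k\,r^5}.
$$
\end{theorem}

\begin{proof}
Assume that $\kappa=\kappa(W)$ is finite. Let $y_S$ be dual optimal for the cost $\hat c_S$, and let $y^0$ be dual optimal for~$\hat e$. Then $b^Ty_S=1$. Also $b^Ty^0=n$, because $e^Tu=n$ on~$P_n$. We verify the hypotheses of Lemma~\ref{lmmCancel} with $\Gamma=r^3\kappa$. Fix $\delta>0$ and $a\in\Omega$. A single point $x$ has to serve all selections in $\mathcal S=\{S;\ a\in\Omega_S\}$, so we first merge their dual solutions.

For each row $i$, let $S^i\in\mathcal S$ maximize $|(y_S)_i|$, and denote the maximum by~$\omega_i$. Choose $t_i\in[0,1/r]$ independently and uniformly, and put
$$
y=y^0+\sum_it_i\,y_{S^i}.
$$
If $\omega_i>0$, then, given the other coefficients, $y_i$ is uniform on an interval of length $\omega_i/r$. So $|y_i|<\omega_i/(2r^2)$ has probability at most $1/r$. There are fewer than $r$ rows, and hence we can fix the $t_i$ so that
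\begin{align}\label{eqDominate}
|y_S|\le2r^2|y|\quad\mbox{for all }S\in\mathcal S.
\end{align}
If $\mathcal S$ is empty, all sums over $i$ are omitted.

Let $c^a\in\{0,1\}^p$ indicate the zero entries of $u(a)$, and put
$$
c=e+c^a+\sum_it_i\,c_{S^i}\in[1,W]^p.
$$
We have $A^Ty\le\hat c-\hat c^a$ and $b^Ty=n+\sum_it_i=c^Tu(a)$. By weak duality, $\varphi(c)=b^Ty\le n+1$. Put $D=2\kappa(n+1)$. Then $d_w(A,b,\hat c)<D$, so $\overline f_\alpha\le b^Ty+\alpha D$ for all small $\alpha>0$.

Let $\Sigma=\diag(\sgn(y))$, and let $x$ be an optimal solution of the $\alpha$-realization
$$
\big(A-\alpha\Sigma|A|,\ b+\alpha\Sigma|b|,\ \hat c\big).
$$
It exists because the optimal value lies in $[0,\overline f_\alpha]$. With $s=|A|x+|b|$, we have $Ax-b=\alpha\Sigma s$. Therefore
$$
b^Ty+\alpha D\ge\hat c^Tx\ge(\hat c^a)^Tx+y^TAx=(\hat c^a)^Tx+b^Ty+\alpha|y|^Ts.
$$
It follows that $(\hat c^a)^Tx\le\alpha D$ and $|y|^Ts\le D$. For small $\alpha$, conditions (i) and (ii) thus hold.

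Let $S\in\mathcal S$. By \eqref{eqDominate} and $r\ge n^3$, we get $|y_S|^Ts\le2r^2D\le\Gamma$. By Lemma~\ref{lmmPlant}(1), $c_S\le e+Wc^a$. So, for small~$\alpha$,
$$
\hat c_S^Tx\le\hat c^Tx+W(\hat c^a)^Tx\le n+1+\alpha D(W+1)\le\Gamma.
$$
This is (iii). Lemma~\ref{lmmCancel} now gives
$$
\kappa\ge\frac1{3r^5\eta}=\frac{W}{18\,k^7\,2^k\,r^5}\ge\frac W{3^kr^5}.
$$
\end{proof}

\begin{corollary}\label{corAll}
For every real $W$ with $1\le W\le2^{n^{1/265}}$, every formulation of $P_n$ satisfies $r^5\kappa(W)\ge W^{1-o(1)}$, where $o(1)\to0$ as $W\to\infty$. In particular, $\max\{r,\kappa(\infty)\}\ge2^{\Omega(n^{1/265})}$.
\end{corollary}

\begin{proof}
For large $W$, take the largest $k$ with $k^{k+7}\le W$. Then $2^k\le W$, so $k^{265}\le n$. Moreover, $W=O(k^{k+8})$ and $3^k=W^{o(1)}$. Apply Theorem~\ref{thmMain} and the monotonicity of~$\kappa$.
\end{proof}

\begin{remark}
Other LP forms do not help. Adding slack variables and splitting free variables preserve the worst-case optimal value (see \cite{GarHla2019} and \cite[Sec.~2.5]{Hla2023}), and they at most double the size.
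\end{remark}

\subsection{Finite perturbations and approximate formulations}

One may hope to gain stability by giving up exactness, for instance by relaxing the equations a little. The next theorem rules this out, even for very coarse approximations.

\begin{theorem}\label{thmFinite}
Let $k$ be sufficiently large, $n\ge k^{265}$ and $0<\alpha\le1\le K$. Let $(A,b)$ be a system of size $r$ with at least $n^3$ columns. Suppose that
$$
\varphi(c)\le f(A',b',\hat c)\le K\varphi(c)
$$
whenever $c\ge0$, $|A'-A|\le\alpha|A|$ and $|b'-b|\le\alpha|b|$. Then $r^2K/\alpha\ge(k/3)^k$.
\end{theorem}

\begin{proof}
For all $c\ge0$ and $a\in\Omega$, we have $f(A,b,\hat c)\le Kc^Tu(a)$. By separation, there is a feasible point $x(a)$ of the nominal system whose first $p$ entries are bounded by $Ku(a)$. It satisfies (i) and (ii) of Lemma~\ref{lmmCancel} for every~$\delta$.

Every $x\ge0$ with $|Ax-b|\le\alpha(|A|x+|b|)$ is feasible for some $\alpha$-realization~\cite{OetPra1964}. Hence the problem
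$$
\min\ \hat c_S^Tx\st(A+\alpha|A|)x\ge b-\alpha|b|,\ \ (A-\alpha|A|)x\le b+\alpha|b|,\ \ x\ge0
$$
has a finite optimal value of at least~$1$. Let $y^+,y^-\ge0$ be optimal multipliers of its two groups of inequalities, and put $y_S=y^+-y^-$. Since $|y_S|\le y^++y^-$,
$$
A^Ty_S+\alpha|A|^T|y_S|\le\hat c_S,\qquad b^Ty_S-\alpha|b|^T|y_S|\ge1.
$$
For $a\in\Omega_S$, this gives
$$
K\ge\hat c_S^Tx(a)\ge1+\alpha|y_S|^T\big(|A|x(a)+|b|\big).
$$
So Lemma~\ref{lmmCancel} applies with $\Gamma=K/\alpha$, and $r^2K/\alpha\ge M/(18\cdot2^k)\ge(k/3)^k$.
\end{proof}

Thus a model of polynomial size needs $n^{\Omega(1)}$ correct significant digits in its coefficients to guarantee the optimal value even within a factor of two.

\section{Examples}\label{sEx}

\begin{example}[Two indices]
Take the assignment problem of order $n\ge2$ with its usual row and column equations, and delete the redundant last column equation. Let $c_{ii}=1$, and $c_{ij}=W$ for $i\ne j$, so that $\varphi(c)=n$. Raise the right-hand side of the first row equation to $1+\alpha$. The total mass becomes $n+\alpha$. Since $u_{11}\le1$, at least $\alpha$ of it lies off the diagonal. The cost is then at least $n+\alpha W$, and so $\kappa(W)\ge W/n$.

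Here the description is at fault. Proposition~\ref{propTU}, applied to all $2n$ equations, has $\theta=4n$. It gives a formulation of size $n^2+O(n)$ with $\kappa(\infty)\le4n+3$.
\end{example}

\begin{example}[Three indices]
Take \eqref{eqPn}, and delete the last equation of the second and of the third class. Both are redundant, and the resulting problem is regular for $c\in[1,W]^p$. The dual constraints read
$$
y^1_i+y^2_j+y^3_l\le c_{ijl},\qquad\mbox{where }y^2_n=y^3_n=0.
$$
At an optimum, every index $j$ occurs in a tight constraint $(i,j,l)$. Hence $y^2_{j'}-y^2_j\le c_{ij'l}-c_{ijl}\le W$ for all $j,j'$, and so $|y^2_j|\le W$. In the same way $|y^3_l|\le W$, and then tightness gives $|y^1_i|\le3W$. By \eqref{eqHladik}, $d_w\le10nW+\varphi(c)$. As $\varphi(c)\ge n$,
$$
\kappa(W)\le10W+1.
$$
Here the description is nearly the best possible. Let $W$ be superpolynomial in $n$ and at most $2^{n^{1/265}}$. By Corollary~\ref{corAll}, no formulation of polynomial size improves this bound by more than a factor of~$W^{o(1)}$.
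\end{example}

\section{Conclusion}

A model can have a small formulation and an insensitive formulation without having one that is both. Under mild assumptions, row operations reduce the sensitivity to a polynomial in the size and in the spread $W$ of the costs. For two-index assignments, the dependence on $W$ can be removed altogether. For three-index assignments, essentially none of it can be removed by a small formulation. These statements concern errors in the coefficients, including backward errors of a floating-point computation. They do not restrict solvers that use exact arithmetic.

Several questions remain open. We made no attempt to optimize the exponent $1/265$. For general models, the best achievable dependence on $W$ lies between $W^{1-o(1)}$ and~$W^2$. Finally, the bound of Proposition~\ref{propTU} grows with the right-hand side, and we do not know whether network flow problems with arbitrary supplies have small insensitive formulations.

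\begin{thebibliography}{99}

\bibitem{BonVav2026}
J.~Bondar and S.~Vavasis.
On the exponential circuit imbalance of the Ben-Tal Nemirovski approximation.
arXiv:2608.12550, 2026.

\bibitem{ChaLee2016}
S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer.
Approximate constraint satisfaction requires large LP relaxations.
\emph{J. ACM}, 63(4), 2016.

\bibitem{Cha1988}
D.~Chaum.
The dining cryptographers problem: unconditional sender and recipient untraceability.
\emph{J. Cryptology}, 1:65--75, 1988.

\bibitem{DeLOnn2006}
J.~A. De~Loera and S.~Onn.
All linear and integer programs are slim 3-way transportation programs.
\emph{SIAM J. Optim.}, 17(3):806--821, 2006.

\bibitem{RezMei2020}
S.~F. de~Rezende, O.~Meir, J.~Nordstr\"om, T.~Pitassi, R.~Robere, and M.~Vinyals.
Lifting with simple gadgets and applications to circuit and proof complexity.
arXiv:2001.02144, 2020.

\bibitem{Ful1971}
D.~R. Fulkerson.
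Blocking and anti-blocking pairs of polyhedra.
\emph{Math. Program.}, 1:168--194, 1971.

\bibitem{GarHla2019}
E.~Garajov\'a, M.~Hlad\'{\i}k, and M.~Rada.
Interval linear programming under transformations: optimal solutions and optimal value range.
\emph{Cent. Eur. J. Oper. Res.}, 27:601--614, 2019.

\bibitem{GarJoh1979}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{GooHol2022}
M.~G\"o\"os, A.~Hollender, S.~Jain, G.~Maystre, W.~Pires, R.~Robere, and R.~Tao.
Separations in proof complexity and TFNP.
In \emph{Proc. FOCS}, 2022.

\bibitem{GraNan2026}
H.~Graven and G.~Nannicini.
Solution size growth as an obstacle to iterative refinement for linear optimization.
arXiv:2611.11419, 2026.

\bibitem{Hla2023}
M.~Hlad\'{\i}k.
Linear programming sensitivity measured by the optimal value worst-case analysis.
arXiv:2307.06733, 2023.

\bibitem{Klo2014}
E.~Klotz.
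Identification, assessment, and correction of ill-conditioning and numerical instability in linear and integer programs.
\emph{INFORMS TutORials in Operations Research}, pages 54--108, 2014.

\bibitem{Knu1985}
D.~E. Knuth.
Semi-optimal bases for linear dependencies.
\emph{Linear Multilinear Algebra}, 17:1--4, 1985.

\bibitem{KotMek2017}
P.~K. Kothari, R.~Meka, and P.~Raghavendra.
Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs.
In \emph{Proc. STOC}, 2017.

\bibitem{ODo2014}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{OetPra1964}
W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides.
\emph{Numer. Math.}, 6:405--409, 1964.

\bibitem{OrdFre2003}
F.~Ord\'o\~nez and R.~M. Freund.
Computational experience and the explanatory value of condition measures for linear optimization.
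\emph{SIAM J. Optim.}, 14(2):307--333, 2003.

\bibitem{Yan1991}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. Syst. Sci.}, 43(3):441--466, 1991.

\end{thebibliography}

\end{document}
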